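\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NCpoly}{\mathsf{NC/poly}}
\newcommand{\Lang}{\mathsf{L}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Bad}{\operatorname{Bad}}

\title{Neural networks of polynomial size approximate the solutions of Pucci's equation if and only if $\PSPACE\subseteq\Ppoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}

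\begin{document}
\maketitle

\begin{abstract}
For Poisson's equation, neural networks of size polynomial in the dimension $d$ approximate the solution whenever they represent the data. We show that the same statement for Pucci's extremal equation on a ball, with any fixed rational ellipticity ratio larger than one and polynomially Lipschitz data, is equivalent to $\PSPACE\subseteq\Ppoly$. The size of a network counts its depth, its width, and the logarithm of its largest weight or neuron value. Unless this inclusion holds, there are data given by $\ReLU$ networks with four hidden layers whose solutions no networks of polynomial size approximate to mean error $1/4$. In particular, physics informed neural networks (PINNs) then suffer from the curse of dimensionality for every loss, sampling rule and optimizer. The lower bound extends to all uniformly elliptic Bellman operators with constant coefficients in which each diagonal coefficient can vary independently by $d^{-1/2+\delta}$ around one. For linear equations with coefficients this close to the identity, polynomial size and polylogarithmic depth cannot give uniform error $1/4$ unless $\Ppoly=\NCpoly$. The proofs store bits in the statistics of a driftless diffusion and turn the soundness of an interactive proof into a classical supersolution.
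\end{abstract}

\noindent\textbf{Key words.} PINNs, $\ReLU^3$ neural network, curse of dimensionality, Pucci's equation, interactive proofs.

\section{Introduction}

Mesh-based solvers for elliptic equations use a number of unknowns that is exponential in the dimension $d$. Neural network solvers, such as the deep Ritz method \cite{EY}, the deep Galerkin method \cite{SS} and physics informed neural networks (PINNs) \cite{RPK}, are meant to avoid this curse of dimensionality. Solvers of this kind have been tested in dimension one hundred, also on fully nonlinear equations \cite{BEJ}.

Jiao, Lai, Li, Lu, Wang, Wang and Yang \cite{JLL} gave a rule for the hyper-parameters of PINNs for linear second order elliptic equations. For a $C^3$ solution, a $\ReLU^3$ network of depth $\lceil\log_2d\rceil+2$ and width $O(\epsilon^{-d})$ attains error $\epsilon$ in $H^{1/2}$. The sharper rates in \cite{LCLYB,BDPS} are still exponential in $d$. As remarked in \cite{JLL}, some structure is needed to do better. Since the solution is unknown, one would like to assume only that the \emph{data} are represented by small networks. Under hypotheses of this type, networks of polynomial size exist for Poisson's equation \cite{GH,BCLPZ}, linear Kolmogorov equations \cite{JSW}, semilinear heat equations \cite{HJKN} and certain Hamilton--Jacobi--Bellman equations with controlled drift \cite{GH2}. See \cite{MLR} for variable elliptic coefficients and \cite{DM1,DM2} for PINNs. Most of these proofs emulate a Monte Carlo method. Fully nonlinear equations also have stochastic representations, and they are mentioned in \cite[Section 1.2]{BCLPZ} as a possible extension.

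In this work we determine whether the extension is possible for the basic fully nonlinear operator, that of Pucci \cite{Pucci}. It is the maximum, over all coefficient matrices with given ellipticity constants, of the principal part studied in \cite{JLL}. Below, the \emph{size} of a network bounds its depth, its width and the logarithms of its weights and neuron values. Data are called \emph{shallow} if they are $\ReLU$ networks with at most four hidden layers and with width and weights polynomial in $d$. The domain is a ball.

\medskip
\noindent\textbf{Contributions and main results}
\begin{itemize}
\item We show that solutions of Bellman equations with shallow data can decide any language in $\PSPACE$; see Theorem \ref{thm:encode}. Hence, unless $\PSPACE\subseteq\Ppoly$, networks of polynomial size cannot approximate them to mean error $1/4$; see Theorem \ref{thm:lower}. This applies to Pucci's equation and, for every $\delta\in(0,1/2)$, to the small perturbation of Poisson's equation
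\begin{equation}\label{eq:small}
-\Delta u-d^{-1/2+\delta}\sum_{i=1}^d|u_{x_ix_i}|=f .
\end{equation}
\item We prove the converse for Pucci's equation with rational ellipticity constants. If $\PSPACE\subseteq\Ppoly$, then for all polynomially bounded and Lipschitz data given by networks of polynomial size, $\ReLU^3$ networks of size polynomial in $d$ and $1/\epsilon$ attain uniform error $\epsilon$; see Theorem \ref{thm:equiv}. So the complexity hypothesis in the lower bound is necessary as well as sufficient.
\item For the linear equation of \cite{JLL}, we show that logarithmic depth cannot be kept when the size is reduced to a polynomial, unless $\Ppoly=\NCpoly$. This holds for uniform error $1/4$, with no lower order terms and with shallow coefficients within $d^{-1/2+\delta}$ of the identity; see Theorem \ref{thm:depth}, which also has a version for the mean error.
\end{itemize}

The link between stochastic control and $\PSPACE$ goes back to Papadimitriou \cite{Pap}. The closest earlier result is due to Allender, Arora, Kearns, Moore and Russell \cite{AAKMR}. They used interactive proofs to show that value functions of factored Markov decision processes have no succinct representation unless $\PSPACE\subseteq\Ppoly$. There the transition law is designed to carry out the computation. Here it is dictated by a fixed translation invariant operator. There is no drift, every coordinate fluctuates at a comparable rate, no coordinate can hold a bit, and the controller can influence the randomness. Our construction overcomes these obstacles. The passage between networks and circuits follows \cite{VRPS}, where it is also shown that lower bounds for networks meet barriers from circuit complexity. Lower bounds of another kind, for semilinear evolution equations, appear in \cite{Sch}.

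Section \ref{sec:setting} describes the problem and the tools from complexity theory. Section \ref{sec:memory} shows how a driftless diffusion stores bits and treats the linear equation. Section \ref{sec:bellman} encodes interactive proofs in the Bellman equation. The approximation result for the converse is proved in Section \ref{sec:upper}, and the main theorems in Section \ref{sec:main}. Section \ref{sec:conclusion} concludes.

\section{The Problem Setting and the Reduction to Circuits}\label{sec:setting}

\subsection{Preliminaries and the PINNs method}

Let $\Omega=\{x\in\R^d:|x|<1/2\}$, a translate of which lies in $[0,1]^d$. Because $|\Omega|$ is exponentially small, integral norms are taken with respect to the uniform probability measure $\mu$ on $\Omega$.

A network is a composition of affine maps and activations from $\{\ReLU,\ReLU^2,\ReLU^3\}$, with depth $\mathcal D$ and width $\mathcal W$ as in \cite{JLL}. The width includes the input layer. The network has \emph{size at most $S$} if $\mathcal D,\mathcal W\le S$ and all weights, biases and pre-activation values on $\bar\Omega$ are at most $2^S$ in absolute value. A sequence of functions on $\bar\Omega$, indexed by $d$, is \emph{shallow} if its members are $\ReLU$ networks with at most four hidden layers whose widths, weights and biases are polynomially bounded in $d$. Shallow functions have polynomial size, supremum norm and Lipschitz constant.

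We consider the Dirichlet problem
\begin{equation}\label{eq:pde}
-F(D^2u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\qquad F(M)=\max_{a\in\mathcal A_d}\tr(aM),
\end{equation}
where $\mathcal A_d$ is a compact set of symmetric matrices.

\begin{assumption}\label{ass}
There are constants $0<\lambda<1<\Lambda$ and $\delta\in(0,1/2)$, independent of $d$, such that $\lambda I\le a\le\Lambda I$ for all $a\in\mathcal A_d$. For large $d$, the set $\mathcal A_d$ contains every diagonal matrix with entries in $[1-\theta,1+\theta]$, where $\theta=d^{-1/2+\delta}$.
\end{assumption}

Pucci's operator corresponds to $\mathcal A_d=\{a:\lambda I\le a\le\Lambda I\}$. Any ellipticity ratio larger than one can be normalized to $\lambda<1<\Lambda$. Equation \eqref{eq:small} corresponds to the diagonal matrices alone.

For Lipschitz $f$ and $g$, problem \eqref{eq:pde} has a unique solution $u\in C^2(\Omega)\cap C(\bar\Omega)$. This follows from Perron's method \cite{CIL} and the interior estimates for convex operators \cite[Theorems 6.6 and 8.1]{CC}. We use the following comparison principle. If $O\subseteq\Omega$ is open, $w_1,w_2\in C^2(O)\cap C(\bar O)$ and $e\ge0$, then
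\begin{equation}\label{eq:cp}
F(D^2w_1)\ge F(D^2w_2)-e\ \text{ in }O\quad\Longrightarrow\quad \sup_O(w_1-w_2)\le\sup_{\partial O}(w_1-w_2)+e/\lambda .
\end{equation}
Indeed, $F(D^2(w_1-w_2))\ge-e$, so $w_1-w_2+e'|x|^2/\lambda$ has no interior maximum when $e'>e$. In particular, \eqref{eq:pde} is well conditioned in the supremum norm, uniformly in $d$.

The PINNs method minimizes a sampled version of
\[
\mathcal L(U)=\|F(D^2U)+f\|_{L^2(\mu)}^2+\|U-g\|_{L^2(\partial\Omega)}^2
\]
over a class of networks. Its error is at least the best approximation error of the class, and this is the quantity that we study.

\subsection{From networks to circuits}

We refer to \cite{AB} for complexity theory. $\PSPACE$ is the class of languages decidable in polynomial space. $\Ppoly$ consists of the languages decided by Boolean circuits of polynomial size, and $\NCpoly$ of those decided by such circuits with polylogarithmic depth. The inclusion $\PSPACE\subseteq\Ppoly$ is believed to be false. It implies $\mathsf{NP}\subseteq\Ppoly$ and the collapse of the polynomial hierarchy \cite{KL}.

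We need two known results. The first is the worst-case to average-case reduction for $\PSPACE$.

\begin{lemma}[\cite{BFNW,STV,TV}]\label{lem:avg}
Suppose that every language in $\PSPACE$ is decided correctly on at least $2/3$ of the inputs of each large length by circuits of polynomial size. Then $\PSPACE\subseteq\Ppoly$.
\end{lemma}

The second is the interactive proof for $\PSPACE$, stated round by round as in \cite{CCH}.

\begin{lemma}[\cite{Shamir,Shen}]\label{lem:ip}
Let $\Lang\in\PSPACE$. There is a polynomial $p=p(n)$ such that for all $n,b\ge1$ the following holds with some $1\le J\le p$. A transcript of length $j\le J$ is a tuple $(z;m_1,r_1,\dots,m_j,r_j)$ with $z\in\{0,1\}^n$, messages $m_i\in\{0,1\}^{(p+1)b}$ and challenges $r_i\in\{0,1\}^b$. The transcripts can be labelled true or false so that:
\begin{itemize}
\item[(a)] $(z)$ is true if and only if $z\in\Lang$;
\item[(b)] a true transcript of length $j<J$ has a next message for which every challenge gives a true transcript;
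\item[(c)] for a false transcript of length $j<J$ and any next message, at most $p$ challenges give a true transcript;
\item[(d)] the label of a transcript of length $J$ is computed by a circuit of size polynomial in $n$ and $b$.
\end{itemize}
\end{lemma}

This is Shen's protocol over the field with $2^b$ elements; see \cite[Section 8.3]{AB}. A transcript is true if all checks so far have passed and the value now claimed is correct. Messages are univariate polynomials of degree at most $p$. Property (c) holds because a wrong polynomial agrees with the correct one in at most $p$ points.

For $n\le d$, let $z(x)\in\{0,1\}^n$ have $z_i(x)=1$ if and only if $x_i\ge0$. For $w\in\Omega$ and $z\in\{0,1\}^n$, let $w^z$ be $w$ with its $i$th coordinate replaced by $(2z_i-1)|w_i|$ for $i\le n$.

\begin{lemma}\label{lem:circuit}
Let $U$ be a network of size at most $S$ and depth $\mathcal D$.
\begin{itemize}
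\item[(i)] For fixed $w\in\Omega$, the map $z\mapsto U(w^z)$ is computed to accuracy $0.01$ by a circuit of size $S^{O(1)}$ and depth $\mathcal D(\log S)^{O(1)}$.
\item[(ii)] If $\mathsf C:\{0,1\}^n\to\{0,1\}$ and $\|U-\mathsf C\circ z\|_{L^1(\mu)}\le0.3$, then a circuit of this size and depth agrees with $\mathsf C$ on at least $2/3$ of the inputs.
\end{itemize}
\end{lemma}

\begin{proof}
While errors stay below one, each layer amplifies errors in its input and weights by at most $2^{O(S)}$. Thus fixed point arithmetic with $O(S^2)$ bits is accurate enough. Multiplication, comparison and iterated addition have circuits of polynomial size and polylogarithmic depth. This proves (i).

Under $\mu$, the signs of $x_1,\dots,x_n$ are uniform and independent of $|x_1|,\dots,|x_n|$ and of the other coordinates. Hence some $w$ satisfies $2^{-n}\sum_z|U(w^z)-\mathsf C(z)|\le0.3$. Compare the value computed in (i) with a threshold drawn uniformly from $(0,1)$. The result differs from $\mathsf C(z)$ with probability at most $0.31$ on average over $z$. Fixing the best threshold proves (ii).
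\end{proof}

\section{Storing Bits in a Driftless Diffusion}\label{sec:memory}

A one-dimensional diffusion without drift spends more time where its coefficient is small, as is classical in homogenization \cite{BLP}. With many coordinates, this bias becomes an almost deterministic quantity, and we use it as a memory cell.

\subsection{Memory cells}

Let $n$ be large and suppose that $N\le n^{C_0}$ bits are to be stored. Fix an integer $C_1\ge\max\{8,(C_0+2)/(2\delta)\}$ and set
\begin{equation}\label{eq:param}
d=n^{C_1},\qquad q=\lceil5\log_2d\rceil,\qquad\eta=2^{-q},\qquad\ell=\eta/d,\qquad k=\lfloor(d-n)/N\rfloor .
\end{equation}
Then $N\le d$, $\eta\le d^{-5}$ and $\theta^2k\ge n$, while $\theta\to0$. A quantity is \emph{negligible} if it is $O(e^{-n^c})$ for some $c>0$, uniformly in the points and controls under consideration. It remains negligible after multiplication by a polynomial in $d$.

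Choose disjoint blocks $I_1,\dots,I_N\subset\{n+1,\dots,d\}$ with $k$ elements each, and put
\[
Z_\nu(x)=\frac2{\theta k}\sum_{i\in I_\nu}\cos(x_i/\ell),\qquad Q_\nu(x)=\frac1k\sum_{i\in I_\nu}\cos(2x_i/\ell).
\]
Let $\psi$ be a periodic piecewise linear interpolant of $\cos(\cdot/\ell)$ with error at most $\theta/40$ and polynomially many pieces in $[-1/2,1/2]$. Let $\tilde Z_\nu$ be $Z_\nu$ with $\psi(x_i)$ in place of $\cos(x_i/\ell)$, so that $|\tilde Z_\nu-Z_\nu|\le0.05$.

We read the cell $\nu$ through two piecewise linear functions of $\tilde Z_\nu$ with values in $[0,1]$. The function $b_\nu$ is $0$ for $\tilde Z_\nu\le0.45$ and $1$ for $\tilde Z_\nu\ge0.55$. The function $\omega_\nu$ is $1$ for $\tilde Z_\nu\in[0.35,0.65]$ and $0$ for $\tilde Z_\nu\notin(0.2,0.8)$. Both are $\ReLU$ networks with two hidden layers and polynomial width and weights. They satisfy
\begin{equation}\label{eq:read}
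\begin{aligned}
&Z_\nu<0.4\ \Rightarrow\ b_\nu=0,\qquad Z_\nu>0.6\ \Rightarrow\ b_\nu=1,\qquad Z_\nu\in[0.4,0.6]\ \Rightarrow\ \omega_\nu=1,\\
&\operatorname{dist}(Z_\nu,\{0,1\})\le0.1\ \Rightarrow\ \omega_\nu=0 .
\end{aligned}
\end{equation}

At most points the memory is blank. Define
\begin{align*}
\Omega_1&=\{x\in\Omega:\ |Z_\nu(x)|\le0.01\text{ and }|Q_\nu(x)|\le0.01\text{ for all }\nu\},\\
\Omega_2&=\{x\in\Omega_1:\ |x_i|\ge d^{-3/4}\text{ for }i\le n,\quad d^{-2}\le\tfrac14-|x|^2\le d^{-7/8}\}.
\end{align*}

\begin{lemma}\label{lem:typical}
The measure $\mu(\Omega\setminus\Omega_1)$ is negligible, and $\mu(\Omega_2)\to1$.
\end{lemma}

\begin{proof}
The density of the Gaussian measure $\mathcal N(0,I/(4d))$ is at least $2^d(d/(2\pi e))^{d/2}$ on $\Omega$. By Stirling's formula, $\mu$ is therefore at most $C\sqrt d$ times this measure. Under the Gaussian measure the coordinates are independent, and $\cos(x_i/\ell)$ and $\cos(2x_i/\ell)$ have negligible means. Hoeffding's inequality gives $\mu(\Omega\setminus\Omega_1)\le C\sqrt d\,Ne^{-c\theta^2k}$.

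The marginal density of $x_i$ under $\mu$ is at most $C\sqrt d$. So the condition on $x_1,\dots,x_n$ fails with probability $O(nd^{-1/4})$. Finally, $\mu(\frac14-|x|^2\ge t)=(1-4t)^{d/2}$, which tends to $1$ for $t=d^{-2}$ and to $0$ for $t=d^{-7/8}$.
\end{proof}

Consider a process
\begin{equation}\label{eq:sde}
dX_i=\sqrt{2a_i(t)}\,dW_i,\qquad X(0)=x\in\Omega,\qquad|a_i(t)-1|\le\theta,
\end{equation}
with progressively measurable $a_i$. Let $\tau$ be its exit time from $\Omega$. For $s\in\{0,1\}$, we say that cell $\nu$ is \emph{driven to $s$} at time $t$ if
\[
a_i(t)=1-\theta s\,\psi(X_i(t))\qquad\text{for all }i\in I_\nu .
\]
At negative times every cell is regarded as driven to $0$.

\begin{lemma}\label{lem:memory}
Let $x\in\Omega_1$. Outside an event of negligible probability, the following holds for all $\nu$, $s\in\{0,1\}$ and $t\in[0,1]$. If cell $\nu$ is driven to $s$ throughout $[t-5\ell^2,t)$, then $|Z_\nu(X(t))-s|\le0.1$.
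\end{lemma}

\begin{proof}
We drop the index $\nu$. It\^o's formula gives
\[
dZ=-\ell^{-2}(Z-\Phi)\,dt+dM,\qquad dQ=-4\ell^{-2}(Q-\Psi)\,dt+dM',
\]
where
\[
\Phi=\frac2{\theta k}\sum_{i\in I}(1-a_i)\cos(X_i/\ell),\qquad\Psi=\frac1k\sum_{i\in I}(1-a_i)\cos(2X_i/\ell).
\]
Thus $|\Phi|\le2$ and $|\Psi|\le\theta$. The quadratic variations of the martingales $M$ and $M'$ grow at rate at most $16/(\theta^2k\ell^2)$.

Let $\kappa=10^{-3}$. On an interval $[j\ell^2,(j+1)\ell^2]$, each martingale deviates from its value at the left endpoint by more than $\kappa$ with probability at most $2e^{-\kappa^2\theta^2k/32}$. We discard these events for all cells and all $j\le\ell^{-2}$, which costs negligible probability. Then $|M_t-M_{t'}|\le\kappa(3+|t-t'|/\ell^2)$ on $[0,1]$, and likewise for $M'$. For $\alpha\in\{1,4\}$, integration by parts gives
\[
\Big|\int_0^te^{-\alpha(t-t')/\ell^2}dM_{t'}\Big|=\Big|\int_0^\infty\frac\alpha{\ell^2}e^{-\alpha r/\ell^2}\big(M_t-M_{(t-r)_+}\big)\,dr\Big|\le4\kappa ,
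\]
and the same bound holds for $M'$. Variation of constants now shows that $|Q|\le0.01+\theta+4\kappa\le0.02$.

When the cell is driven to $s$, the identity $2\cos^2y=1+\cos2y$ yields $|\Phi-s(1+Q)|\le\theta/20$, and so $|\Phi-s|\le0.03$. At all times $|\Phi-s|\le3$. Setting $\Phi=0$ at negative times and using variation of constants again, we obtain
\[
|Z(t)-s|\le0.01+0.03+3e^{-5}+4\kappa<0.1 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exit}
We have $\E\tau\le(\frac14-|x|^2)/d$, $\Prob(\tau>1)\le4^{-d}$ and $\E\tau^2\le C$. If $x\in\Omega_2$, then $\Prob(\tau\le d^{-7})\le4d^{-2}$.
\end{lemma}

\begin{proof}
The drift of $|X|^2$ is $2\sum_ia_i\ge d$, which gives the first bound. The same bound holds conditionally on the past, so $\Prob(\tau>j/(2d))\le2^{-j}$ for every integer $j$. This gives the next two bounds. For the last one, $x$ has distance at least $d^{-2}$ from $\partial\Omega$, while $\E|X(t\wedge\tau)-x|^2\le4dt$.
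\end{proof}

\subsection{Linear equations evaluate circuits}

\begin{theorem}\label{thm:linear}
Let $\delta\in(0,1/2)$, and let $\mathsf C_n:\{0,1\}^n\to\{0,1\}$ be computed by circuits of polynomial size. With $d$ as in \eqref{eq:param}, there are shallow coefficients $a_i$ with $|a_i-1|\le d^{-1/2+\delta}$ and shallow $g$ with $0\le g\le1$ such that the solution of
\begin{equation}\label{eq:lin}
-\sum_{i=1}^da_i(x)u_{x_ix_i}=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega
\end{equation}
satisfies $\sup_{\Omega_2}|u-\mathsf C_n\circ z|\to0$ and $\|u-\mathsf C_n\circ z\|_{L^2(\mu)}\to0$.
\end{theorem}

\begin{proof}
We may assume that the circuit consists of NAND gates $1,\dots,N$ in topological order, with output gate $N$. Read gate $\nu$ through $b_\nu$. Read input $i$ through a ramp function of $x_i$ with values in $[0,1]$ that equals $z_i(x)$ when $|x_i|\ge d^{-3/4}/2$. If $b'$ and $b''$ read the predecessors of gate $\nu$, put
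\[
\beta_\nu=1-(b'+b''-1)_+,\qquad a_i=1-\theta\max\{-\beta_\nu,\min\{\beta_\nu,\psi(x_i)\}\}\quad(i\in I_\nu).
\]
Set the remaining $a_i$ equal to $1$, and let $g=b_N$. These functions are shallow, because $\max\{-\beta,\min\{\beta,\psi\}\}=(\psi+\beta)_+-(\psi-\beta)_+-\beta$.

Problem \eqref{eq:lin} has a classical solution \cite[Theorem 6.13]{GT}. It equals $u(x)=\E g(X(\tau))$, where $X$ solves \eqref{eq:sde} with $a_i(t)=a_i(X(t))$. Let $x\in\Omega_2$. By Doob's inequality and Lemma \ref{lem:exit}, the probability that some $X_i$ with $i\le n$ moves by $d^{-3/4}/2$ before time $\tau$ is at most $Cnd^{3/2}\,\E\tau\le Cnd^{-3/8}$. Discard this event, the event of Lemma \ref{lem:memory}, and the event $\tau\notin(d^{-7},1]$.

When $\beta_\nu\in\{0,1\}$, cell $\nu$ is driven to $\beta_\nu$. By induction on $\nu$, the reading $b_\nu(X(t))$ equals the value of gate $\nu$ on input $z(x)$ for $5\nu\ell^2\le t\le\tau$. Since $5N\ell^2\le d^{-7}$, we get $g(X(\tau))=\mathsf C_n(z(x))$. This proves the first limit. The second follows from $0\le u\le1$ and Lemma \ref{lem:typical}.
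\end{proof}

\section{Interactive Proofs in the Bellman Equation}\label{sec:bellman}

This section proves the following theorem.

\begin{theorem}\label{thm:encode}
Let Assumption \ref{ass} hold and let $\Lang\in\PSPACE$. There are an integer $C_1$ and, in dimension $d=n^{C_1}$, shallow data $f\le0$ and $0\le g\le1$ such that the solution of \eqref{eq:pde} satisfies
\[
\|u-\mathbf 1_\Lang\circ z\|_{L^2(\mu)}\to0\qquad(n\to\infty).
\]
\end{theorem}

The controller of the diffusion plays the prover of Lemma \ref{lem:ip} and writes a transcript in the memory. The source $f$ penalizes illegal moves, and $g$ rewards an accepting transcript. The challenges are recorded positions of the first $n$ coordinates. Every legal move can be undone, so the prover could try to choose a message after seeing the next challenge. We prevent this by requiring the next challenge to be far from where the message was written. A uniformly elliptic diffusion in $\R^n$ is exponentially unlikely ever to reach a given distant ball, however it is controlled.

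\subsection{Construction of the data}

Write $Y=(x_1,\dots,x_n)$. An \emph{anchor} is a point of the grid $\{-\frac12+j\eta:0\le j<2^q\}^n$. It is described by $nq$ bits and is an affine function of them. We apply Lemma \ref{lem:ip} with $b=nq$ and identify challenges with anchors. Put $\rho=3\eta\sqrt n$.

A \emph{history} of length $j$ is a tuple $\pi_j=(y_0;m_1,y_1,\dots,m_j,y_j)$ of anchors and messages. It is \emph{alive} if the transcript $(z(y_0);m_1,y_1,\dots,m_j,y_j)$ is true and
\[
|y_i-y_{i-1}|\ge3\rho\qquad\text{for }1\le i\le j .
\]
Otherwise it is \emph{dead}. For a dead history $\pi_j$ with $j<J$ and a message $m$, let $\Bad(\pi_j,m)$ be the set of anchors $y$ for which $(\pi_j,m,y)$ is alive. By Lemma \ref{lem:ip}(c),
\begin{equation}\label{eq:bad}
|\Bad(\pi_j,m)|\le p,\qquad|y-y_j|\ge3\rho\quad\text{for all }y\in\Bad(\pi_j,m).
\end{equation}

A memory state $\sigma\in\{0,1\}^N$ consists of anchors $y_0,\dots,y_J$, flag bits $\varphi_0,\dots,\varphi_J$, messages $m_1,\dots,m_J$ and work bits. Consider the condition that all flags equal $1$ and $\pi_J$ is alive. By Lemma \ref{lem:ip}(d), it is decided by a circuit of polynomial size. Using one work bit for each gate, we obtain a CNF formula in $\sigma$ of polynomial size that can be satisfied by a choice of the work bits exactly when this condition holds. Since $q\le n$ for large $n$, we have $N\le n^{C_0}$ with $C_0$ depending only on $\Lang$. We choose $C_1$ and the other parameters as in \eqref{eq:param}.

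Set $\varphi_{J+1}=0$. Flipping a bit of $\sigma$ is \emph{legal at $x$} in the following cases:
\begin{itemize}
\item[(R1)] it is a bit of $y_j$, and $\varphi_j=0$;
\item[(R2)] it is $\varphi_j$, and $\varphi_{j+1}=0$ and $|Y-y_j|_\infty<3\eta$;
\item[(R3)] it is a bit of $m_j$, and $\varphi_j=0$ and $|Y-y_{j-1}|_\infty<3\eta$;
\item[(R4)] it is a work bit.
\end{itemize}
The flip is \emph{safe} if the same holds with ``$\le2\eta$'' in place of ``$<3\eta$''. No rule depends on the value of the bit being flipped.

Let $\hat y_j(x)$ and $\hat\varphi_j(x)$ be obtained from $y_j$ and $\varphi_j$ by replacing each bit $\sigma_\nu$ with its reading $b_\nu(x)$, and put
\[
T_j=\sum_{i=1}^n\big(|x_i-\hat y_{j,i}|/\eta-2\big)_+ .
\]
In the four cases above, define $c_\nu$ to be $\hat\varphi_j$, $\ \hat\varphi_{j+1}+T_j$, $\ \hat\varphi_j+T_{j-1}$ and $0$, respectively. Suppose that $b_{\nu'}=\sigma_{\nu'}$ for all $\nu'\ne\nu$. Then $c_\nu=0$ if flipping bit $\nu$ is safe, and $c_\nu\ge1$ if it is not legal.

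For a clause of the formula, let $s_{\rm cl}$ be the sum of its literals, evaluated as $b_\nu$ or $1-b_\nu$. The data are
\begin{equation}\label{eq:data}
f=-P\Big[\Big(\sum_\nu\omega_\nu-1\Big)_++\sum_\nu\min\{\omega_\nu,c_\nu\}\Big],\qquad
g=\Big(1-\sum_\nu\omega_\nu-\sum_{\rm cl}(1-s_{\rm cl})_+\Big)_+ .
\end{equation}
The constant $P$ is a power of $d$, fixed in \eqref{eq:P} below. Two hidden layers compute all $b_\nu$ and $\omega_\nu$. A third computes the $T_j$ and the clause terms. A fourth computes the rest, since $\min\{\omega,c\}=\omega-(\omega-c)_+$. So $f$ and $g$ are shallow, with $f\le0$ and $0\le g\le1$. By \eqref{eq:cp},
\begin{equation}\label{eq:apriori}
-2NP/\lambda\le u\le1 .
\end{equation}

\subsection{The honest prover}

\begin{proposition}\label{prop:complete}
On $\Omega_1$, the function $u$ is bounded below by minus a negligible quantity. Moreover $u(x)\ge1-o(1)$, uniformly over $x\in\Omega_2$ with $z(x)\in\Lang$.
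\end{proposition}

\begin{proof}
For a process \eqref{eq:sde}, Assumption \ref{ass} gives $\sum_ia_iu_{x_ix_i}\le-f$. Apply It\^o's formula up to the exit times of smaller balls and pass to the limit. This gives
\begin{equation}\label{eq:ito}
u(x)\ge\E\Big[g(X(\tau))+\int_0^\tau f(X(t))\,dt\Big].
\end{equation}
Suppose that $f(X(t))=0$ for all $t\le\tau$ outside an event $B$ of negligible probability. Then the expected integral is negligible, since its absolute value is at most $2NP(\E\tau^2)^{1/2}\Prob(B)^{1/2}$.

For $x\in\Omega_1$, drive every cell to $0$. By Lemmas \ref{lem:memory} and \ref{lem:exit} and \eqref{eq:read}, all $\omega_\nu$ vanish up to time $\tau$, outside an event of negligible probability. Since $g\ge0$, the first claim follows.

Now let $x\in\Omega_2$ and $z(x)\in\Lang$. Put $a_i=1$ outside the blocks, so that $Y(t)$ is a Brownian motion with covariance $2tI$. The controller keeps a target state $\sigma(t)$, initially zero, and drives cell $\nu$ to $\sigma_\nu(t)$. It flips one target bit at a time, and each flip starts a slot of length $5\ell^2$ in which nothing else is flipped. At time $t_j=jd^2\eta^2$, for $j=0,\dots,J$, it begins the following session.
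\begin{enumerate}
\item Write in $y_j$ an anchor nearest to $Y(t_j)$.
\item Set $\varphi_j=1$.
\item If $j<J$, write in $m_{j+1}$ the message given by Lemma \ref{lem:ip}(b). If $j=J$, write work bits that satisfy the formula, if there are any.
\end{enumerate}
Since $|x_i|>\eta$ for $i\le n$, we have $z(y_0)=z(x)$. So the transcript is true at every stage and the third step is well defined. The target is piecewise constant and depends only on the past of $Y$, so \eqref{eq:sde} has a strong solution. Each session lasts at most $5N\ell^2\le5\eta^2/d$. The last one ends before time $d^3\eta^2\le d^{-7}$.

Let $B$ be the union of three events: the event of Lemma \ref{lem:memory}, the event $\tau>1$, and the event that $|Y(t)-Y(t_j)|_\infty>\eta$ at some time of some session $j$. The last has probability at most $2n(J+1)e^{-d/20}$, so $\Prob(B)$ is negligible.

Outside $B$, let $t\le\tau$. Every cell other than the one in the current slot has $Z_\nu$ within $0.1$ of its target. Hence it has $\omega_\nu=0$ and $b_\nu=\sigma_\nu$. During session $j$ we have $|Y(t)-y_j|_\infty\le2\eta$, so the current flip is safe and its $c_\nu$ vanishes. Thus $f(X(t))=0$.

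Next, $Y(t_j)-Y(t_{j-1})$ is Gaussian with covariance $2d^2\eta^2I$. Its norm is below $11\eta\sqrt n$ with probability at most $(C\sqrt n/d)^n$. If its norm is at least $11\eta\sqrt n$ and $t_j\le\tau$, then $|y_j-y_{j-1}|\ge9\eta\sqrt n=3\rho$. By Lemma \ref{lem:exit}, with probability $1-o(1)$ all sessions end before $\tau$, the history $\pi_J$ is alive, and $B$ does not occur. In that case $g(X(\tau))=1$. The second claim follows from \eqref{eq:ito}.
\end{proof}

\subsection{A supersolution}

We now bound $u$ from above at a point $x^0\in\Omega_2$ with $z(x^0)\notin\Lang$. We construct one supersolution $V_\sigma$ for each memory state, show that legal flips hardly change it, and interpolate.

Let $s_i$ be the sign of $x_i^0$, and put $A=\lambda d/(2\Lambda)$ and $\gamma=\lambda n/\Lambda-2$. The building blocks are
\[
G_0(x)=\sum_{i=1}^n\exp\Big(A\big(3\eta-s_ix_i+\tfrac14-|x|^2\big)\Big),\qquad G^y(x)=\Big(\frac\rho{|Y-y|}\Big)^\gamma .
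\]
The second is a fundamental solution of Pucci type \cite{Pucci}. Let $\lambda I\le a\le\Lambda I$. Each term $e^\phi$ of $G_0$ has $|\nabla\phi|\le2A$ on $\bar\Omega$ and $D^2\phi=-2AI$. Hence, on $\bar\Omega$ and away from $Y=y$,
\begin{equation}\label{eq:super}
\tr(aD^2e^\phi)\le(4\Lambda A^2-2A\lambda d)e^\phi=0,\qquad
\tr(aD^2G^y)\le\frac{\gamma G^y}{|Y-y|^2}\big((\gamma+2)\Lambda-\lambda n\big)=0 .
\end{equation}
There is also an $H$, polynomial in $d$ and independent of $x^0$ and $y$, with the following property:
\begin{equation}\label{eq:logder}
\begin{gathered}
\text{wherever one of the functions $e^\phi$, $G^y$ is at most $1$, its derivatives}\\
\text{of first and second order are at most $H$ times its value.}
\end{gathered}
\end{equation}
For $G^y$ this holds because $G^y\le1$ means $|Y-y|\ge\rho$.

Let $\lev(\sigma)=\min\{j:\varphi_j=0\}\in\{0,\dots,J+1\}$. Call $\sigma$ \emph{winning} if one of its histories $\pi_j$ with $j<\lev(\sigma)$ is alive, and \emph{losing} otherwise. Let $\chi(t)=1-(1-t)_+^3$, with $\chi(\infty)=1$. For winning $\sigma$, put $V_\sigma=1$. For losing $\sigma$, put
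\[
V_\sigma=\chi(G_\sigma),\qquad G_\sigma=G_0+\sum_{j=1}^{\min\{\lev(\sigma),J\}}\ \sum_{y\in\Bad(\pi_{j-1},m_j)}G^y .
\]
The function $\chi$ is $C^2$, concave and nondecreasing, and it is constant on $[1,\infty]$. So $V_\sigma\in C^2(\bar\Omega)$. By \eqref{eq:super} and \eqref{eq:logder},
\begin{equation}\label{eq:Vsigma}
0\le V_\sigma\le1,\qquad F(D^2V_\sigma)\le0,\qquad\|V_\sigma\|_{C^2(\bar\Omega)}\le CH^2 .
\end{equation}

\begin{lemma}\label{lem:flip}
Suppose that $\sigma$ and $\sigma'$ differ by a flip that is legal at $x\in\Omega$. Then $V_\sigma-V_{\sigma'}$ and its derivatives of first and second order are negligible at $x$.
\end{lemma}

\begin{proof}
We begin with an observation. Let $G$ be a sum of building blocks. Let $e$ be a sum of at most $p$ functions $G^y$ with $|Y-y|\ge2\rho$ at $x$. Then
\begin{equation}\label{eq:obs}
\chi(G+e)-\chi(G)\text{ is negligible at $x$, with its derivatives up to order two.}
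\end{equation}
Indeed, $e$ and its derivatives are at most $pH2^{-\gamma}$ at $x$, which is negligible. If $G(x)\ge1$, both compositions have value $1$ and vanishing derivatives at $x$. Otherwise the derivatives of $G$ at $x$ are at most $H$, and \eqref{eq:obs} follows because $\chi,\chi',\chi''$ are Lipschitz on $[0,\infty)$.

The function $V_\sigma$ depends only on $\lev(\sigma)$, the anchors $y_j$ with $j<\lev(\sigma)$, and the messages $m_j$ with $j\le\lev(\sigma)$. Flips of type (R1) and (R4) do not change these. Neither do flips of type (R2) and (R3) when a flag before $\varphi_j$ is zero. Two cases remain.

\emph{A bit of $m_j$ is flipped and $\lev(\sigma)=j$.} The two states are both winning or both losing. In the first situation there is nothing to prove. In the second, $G_\sigma$ and $G_{\sigma'}$ differ only in their sums over $\Bad(\pi_{j-1},m_j)$. Legality gives $|Y-y_{j-1}|<\rho$. By \eqref{eq:bad}, every $y$ in either sum satisfies $|Y-y|\ge2\rho$. Apply \eqref{eq:obs} twice.

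\emph{The flag $\varphi_j$ is flipped, $\lev(\sigma)=j$ and $\lev(\sigma')=j+1$.} Here $|Y-y_j|_\infty<3\eta$, so $|Y-y_j|<\rho$. If $\sigma$ is winning, then so is $\sigma'$. If both are losing, then $G_{\sigma'}-G_\sigma$ is zero for $j=J$ and is the sum over $\Bad(\pi_j,m_{j+1})$ for $j<J$. Then \eqref{eq:bad} and \eqref{eq:obs} apply.

Finally, suppose that $\sigma$ is losing and $\sigma'$ is winning, so that $\pi_j$ is alive. If $j\ge1$, then $y_j\in\Bad(\pi_{j-1},m_j)$ and $G_\sigma(x)\ge G^{y_j}(x)>1$. If $j=0$, then $z(y_0)\in\Lang$, so $z(y_0)\ne z(x^0)$. Hence $s_iy_{0,i}\le0$ for some $i$. This gives $s_ix_i<3\eta$ and $G_0(x)>1$. In either case $V_\sigma=1=V_{\sigma'}$ near $x$.
\end{proof}

Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,0.4]$ and $\zeta=1$ on $[0.6,\infty)$. Define
\[
V=\sum_{\sigma\in\{0,1\}^N}\Pi_\sigma V_\sigma,\qquad\Pi_\sigma=\prod_{\nu=1}^N\Big(\sigma_\nu\zeta(Z_\nu)+(1-\sigma_\nu)\big(1-\zeta(Z_\nu)\big)\Big).
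\]
The $\Pi_\sigma$ form a partition of unity. When we differentiate $\Pi_\sigma$ at most twice and sum absolute values over $\sigma$, each undifferentiated factor sums to one. So these sums are polynomially bounded. By \eqref{eq:Vsigma}, there is a power $P$ of $d$, independent of $x^0$, such that
\begin{equation}\label{eq:P}
F(D^2V)\le P\quad\text{in }\Omega .
\end{equation}
The function $V$ does not involve $f$, so we may use this $P$ in \eqref{eq:data}.

\begin{proposition}\label{prop:sound}
If $x^0\in\Omega_2$ and $z(x^0)\notin\Lang$, then $u(x^0)$ is bounded above by a negligible quantity.
\end{proposition}

\begin{proof}
Call cell $\nu$ \emph{unsettled} at $x$ if $Z_\nu(x)\in[0.4,0.6]$. By \eqref{eq:read}, an unsettled cell has $\omega_\nu=1$. A settled cell has $b_\nu=\zeta(Z_\nu)\in\{0,1\}$, and this value is constant near $x$. We claim that $F(D^2V)+f\le e$ in $\Omega$, with $e$ negligible.
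\begin{itemize}
\item If no cell is unsettled, then $V=V_\sigma$ near $x$ for some $\sigma$. Use \eqref{eq:Vsigma} and $f\le0$.
\item If exactly one cell $\nu$ is unsettled, then $V=V_\sigma+\zeta(Z_\nu)(V_{\sigma'}-V_\sigma)$ near $x$, where $\sigma$ and $\sigma'$ differ in bit $\nu$. If this flip is legal at $x$, use \eqref{eq:Vsigma}, Lemma \ref{lem:flip} and the subadditivity of $F$. If it is not legal, then $\min\{\omega_\nu,c_\nu\}=1$. So $f\le-P$ and \eqref{eq:P} applies.
\item If two or more cells are unsettled, then $\sum_\nu\omega_\nu\ge2$, and again $f\le-P$.
\end{itemize}

Next we check that $g\le V$ on $\bar\Omega$. If $g(x)>0$, no cell is unsettled, and the state $\sigma=(b_\nu(x))_\nu$ satisfies every clause. So $\lev(\sigma)=J+1$ and $\pi_J$ is alive. Thus $\sigma$ is winning and $V(x)=1$.

Now \eqref{eq:cp} gives $u\le V+e/\lambda$. At $x^0$ the memory state is zero, which is losing and has level $0$. Therefore
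\[
V(x^0)=\chi(G_0(x^0))\le3n\exp\big(A(3\eta-d^{-3/4}+d^{-7/8})\big)\le3ne^{-cd^{1/4}} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:encode}]
By Propositions \ref{prop:complete} and \ref{prop:sound} and the bound $u\le1$, we have $u-\mathbf 1_\Lang\circ z\to0$ uniformly on $\Omega_2$. On $\Omega_1\setminus\Omega_2$ the difference is bounded by $2$, and this set has measure $o(1)$. On $\Omega\setminus\Omega_1$ it is polynomially bounded by \eqref{eq:apriori}, and this set has negligible measure.
\end{proof}

\section{Approximation Error under a Collapse}\label{sec:upper}

We show that Pucci's equation can be solved pointwise in polynomial space. The error estimate uses Krylov's mollification argument \cite{Kry}. We give the details because all constants must be polynomial in $d$.

\begin{theorem}\label{thm:upper}
Let $F$ be Pucci's operator with rational $0<\lambda<1<\Lambda$, and suppose that $\PSPACE\subseteq\Ppoly$. Then there is a constant $C$ with the following property. Let $f$ and $g$ be networks of size at most $S\ge2$ that are bounded by $S$ and $S$-Lipschitz on $\bar\Omega$, and let $\epsilon\in(0,1)$. Then some $\ReLU^3$ network $U$ of size at most $(S/\epsilon)^C$ satisfies $\|U-u\|_{C(\bar\Omega)}\le\epsilon$.
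\end{theorem}

\begin{proof}
Recall that $d\le S$. We write $\alpha\lesssim\beta$ for $\alpha\le S^C\beta$, where $C$ depends only on $\lambda$ and $\Lambda$. Extend $f$ and $g$ to $\R^d$ with the same bounds, and extend $u$ by $g$. Let $w_r$ denote the convolution of $w$ with a product mollifier supported in $[-r/\sqrt d,r/\sqrt d]^d$. Then $\|w_r\|_{C^j}\lesssim r^{-j}\|w\|_\infty$ for $j\le3$ and $r\le1$.

\emph{Step 1: the scheme.} Let $h$ be a power of $1/2$ with $h\le S^{-C}$ for a large $C$. Let $\mathcal R$ be the finite set of matrices $R\in h\mathbb Z^{d\times d}$ with $RR^T\in\mathcal A_d$. Every $a\in\mathcal A_d$ is within $O(dh)$ of some $RR^T$: move $a$ towards $I$ by $O(dh)$ and round its square root. With $\xi$ uniform on $\{-1,1\}^d$, put
\[
F_h[w](x)=\frac2{h^2}\max_{R\in\mathcal R}\big(\E w(x+hR\xi)-w(x)\big).
\]
Taylor's formula gives
\begin{equation}\label{eq:consist}
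|F_h[w]|\lesssim\|w\|_{C^2},\qquad|F_h[w]-F(D^2w)|\lesssim h\|w\|_{C^3}.
\end{equation}

Let $\Omega'=\{|x|<\frac12-\Lambda dh\}$. A step $hR\xi$ from $\Omega'$ stays in $\Omega$, and it increases $\E|x|^2$ by at least $\lambda dh^2$. So under any adapted choice of the matrices $R$, the walk leaves $\Omega'$ after at most $1/(\lambda dh^2)$ steps on average. Following a maximizing choice for $w_1-w_2$ shows that \eqref{eq:cp} also holds for $F_h$, for bounded Borel functions and $O\subseteq\Omega'$. Here $\partial O$ is replaced by the set of points outside $O$ that can be reached from $O$ in one step.

Define $v^{(0)}=g$ and
\begin{equation}\label{eq:rec}
v^{(j+1)}=\tfrac{h^2}2f+\max_{R\in\mathcal R}\E v^{(j)}(\cdot+hR\xi)\ \text{ in }\Omega',\qquad v^{(j+1)}=g\ \text{ outside }\Omega'.
\end{equation}
The bound on the number of steps gives $\|v^{(j)}\|_\infty\lesssim1$. With Markov's inequality it also gives $\|v^{(j+i)}-v^{(j)}\|_\infty\lesssim1/(jh^2)$. Thus $v^{(j)}$ converges uniformly to a function $v$ with $-F_h[v]=f$ in $\Omega'$ and $v=g$ outside $\Omega'$.

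\emph{Step 2: the error of the scheme.} For $t\in(0,1)$, the functions
\[
g_t\pm\big(St+S^Ct^{-2}(\tfrac14-|x|^2)\big)
\]
are upper and lower barriers for both problems when $C$ is large. Taking $t=(\frac12-|x|)^{1/3}$, we get
\begin{equation}\label{eq:bdry}
|u-g|+|v-g|\lesssim(\tfrac12-|x|)_+^{1/3}.
\end{equation}
Let $r=h^{1/4}$, so that $r\ge\Lambda dh$, and let $O=\{|x|<\frac12-2r\}$. For $w\in\{u,v\}$ and $|y|\le r$, compare $w(\cdot+y)$ and $w$ in $O$. Their equations differ by at most $Sr$, and \eqref{eq:bdry} controls their difference outside $O$. Hence
\begin{equation}\label{eq:mod}
\|w(\cdot+y)-w\|_\infty\lesssim r^{1/3},\qquad\|w_r-w\|_\infty\lesssim r^{1/3}.
\end{equation}

Both operators are convex and translation invariant. Therefore $F(D^2u_r)+f\le Sr$ and $F_h[v_r]+f\le Sr$ in $O$. By \eqref{eq:consist}, the functions $F_h[u_r]+f$ and $F(D^2v_r)+f$ are bounded above in $O$ by $S^C(r+hr^{-3})$. Now compare $v$ with $u_r$ for $F_h$, and $u$ with $v_r$ for $F$. Together with \eqref{eq:bdry} and \eqref{eq:mod}, this yields
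\[
\|u-v\|_\infty\lesssim r^{1/3}+hr^{-3}\lesssim h^{1/12}.
\]
Choose $1/h$ polynomial in $S/\epsilon$ and $j=h^{-3}$. We can then ensure that $\|u-v^{(j)}\|_\infty\le\epsilon/8$ and that the bounds in \eqref{eq:mod} are at most $\epsilon/8$.

\emph{Step 3: polynomial space.} For $x\in h^2\mathbb Z^d\cap\bar\Omega$, the recursion \eqref{eq:rec} stays in this set. Evaluate it depth first. Each of the $h^{-3}$ levels loops over $R$ and $\xi$ and stores polynomially many bits. Membership in $\mathcal R$ is decidable in polynomial time. As in Lemma \ref{lem:circuit}, rounded weights suffice to evaluate $f$ and $g$ to any polynomial number of bits. Rounding errors only add up over the levels.

So $v^{(j)}(x)$ is computable to accuracy $\epsilon/8$ in polynomial space from $x$, the rounded weights, and $1/h$ written in unary. By hypothesis, this function has circuits of polynomial size. Fixing the weights, we obtain a circuit that computes $u$ to accuracy $\epsilon/4$ on $h^2\mathbb Z^d\cap\bar\Omega$.

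\emph{Step 4: the network.} We use the median device of \cite{LSYZ} with shifted grids. For $i=0,\dots,2d$, consider the cubical grid with walls at $ih^2+(2d+1)h^2\mathbb Z$ in each coordinate. One layer of ramp functions finds, in unary, the cube containing $x$, provided that no coordinate of $x$ is within $h^2/4$ of a wall. A circuit then evaluates $u$ at the point of this closed cube nearest to the origin. That point lies in $h^2\mathbb Z^d\cap\bar\Omega$. By \eqref{eq:mod}, the result is within $\epsilon/2$ of $u(x)$. The circuit is a $\ReLU$ network, since NAND equals $1-(b'+b''-1)_+$.

Each coordinate is near a wall for at most one $i$. Hence at least $d+1$ of the $2d+1$ results are within $\epsilon/2$ of $u(x)$, and so is their median. A sorting network of $\ReLU$ units computes the median.

Finally, replace each $\ReLU(t)$ by
\[
\frac{(t+\kappa)_+^3-2t_+^3+(t-\kappa)_+^3}{6\kappa^2},
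\]
which differs from it by at most $\kappa/6$. Taking $\log(1/\kappa)$ polynomial in $S/\epsilon$ changes the output by at most $\epsilon/2$ and keeps the size polynomial.
\end{proof}

\section{Size and Depth Required by the PINNs}\label{sec:main}

We now combine the results of the previous sections.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and suppose that $\PSPACE\not\subseteq\Ppoly$. Then there are shallow data $f_d,g_d$ with the following property. No sequence of networks $U_d$ of size polynomial in $d$ satisfies
\[
\|U_d-u_d\|_{L^1(\mu)}\le\tfrac14\qquad\text{for all large }d,
\]
where $u_d$ solves \eqref{eq:pde}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:avg}, there is an $\Lang\in\PSPACE$ that no circuits of polynomial size decide on $2/3$ of the inputs of every large length. Use the data of Theorem \ref{thm:encode} in the dimensions $d=n^{C_1}$, and zero data in the other dimensions. Networks as in the statement would satisfy $\|U_d-\mathbf 1_\Lang\circ z\|_{L^1(\mu)}\le0.3$ for large $n$. Lemma \ref{lem:circuit}(ii) then gives a contradiction.
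\end{proof}

\begin{theorem}\label{thm:equiv}
Let $F$ be Pucci's operator with rational $0<\lambda<1<\Lambda$. The following are equivalent.
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for all $S\ge2$, $\epsilon\in(0,1)$ and all data $f,g$ that are networks of size at most $S$, bounded by $S$ and $S$-Lipschitz on $\bar\Omega$, the solution of \eqref{eq:pde} is approximated uniformly to error $\epsilon$ by a $\ReLU^3$ network of size at most $(S/\epsilon)^C$.
\item[(ii)] For all shallow data, the solutions are approximated in $L^1(\mu)$ to error $1/4$ by networks of size polynomial in $d$.
\item[(iii)] $\PSPACE\subseteq\Ppoly$.
\end{itemize}
\end{theorem}

\begin{proof}
Shallow data satisfy the hypotheses of (i) with $S$ polynomial in $d$, so (i) implies (ii). Theorem \ref{thm:lower} shows that (ii) implies (iii). Theorem \ref{thm:upper} shows that (iii) implies (i).
\end{proof}

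\begin{theorem}\label{thm:depth}
Let $\delta\in(0,1/2)$. Consider all problems \eqref{eq:lin} with shallow $g$ and shallow coefficients satisfying $|a_i-1|\le d^{-1/2+\delta}$. Suppose that their solutions are approximated to error $1/4$ by networks of polynomial size and polylogarithmic depth.
\begin{itemize}
\item[(i)] If the error is measured in $C(\bar\Omega)$, then $\Ppoly=\NCpoly$.
\item[(ii)] If it is measured in $L^1(\mu)$, then every language in $\Ppoly$ is decided on $2/3$ of the inputs of each large length by circuits of polynomial size and polylogarithmic depth.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:linear} to circuits $\mathsf C_n$ for a language in $\Ppoly$, and let $U$ be the approximating network. Part (ii) follows from Lemma \ref{lem:circuit}(ii). For (i), fix $w\in\Omega_2$. Then $w^z\in\Omega_2$ for every $z$, so $|U(w^z)-\mathsf C_n(z)|\le\frac14+o(1)$. Compute $U(w^z)$ by Lemma \ref{lem:circuit}(i) and compare it with $1/2$.
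\end{proof}

\begin{remark}
The $L^2$ and $H^{1/2}$ norms, normalized by $|\Omega|^{1/2}$, dominate the norm of $L^1(\mu)$. Also, a random network with expected error at most $1/4$ has a realization with error at most $1/4$. So if $\PSPACE\not\subseteq\Ppoly$, the convergence theorem of \cite{JLL} has no analogue of polynomial size for \eqref{eq:pde}, whatever the loss, the number of samples and the optimizer. The only property of networks used in the lower bounds is Lemma \ref{lem:circuit}(i). Thus Theorem \ref{thm:lower} applies to every ansatz that small circuits can evaluate. If some language in $\PSPACE$ needs circuits of size $2^{n^c}$ to be decided on $2/3$ of the inputs, the same proof gives size $2^{d^{c'}}$ along $d=n^{C_1}$.
\end{remark}

\begin{remark}
The results have three restrictions. First, the class in \cite{JLL} places no bound on the weights. Our lower bounds allow exponentially large weights and neuron values, but they do not cover exact real arithmetic with larger numbers. Second, the Lipschitz constants of the hard data, and the magnitude of $f$, grow polynomially with $d$, although the operator has dimension-free ellipticity. Third, Theorem \ref{thm:upper} approximates the values of the solution. It does not assert that the residual is small.
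\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Pucci's equation, the question whether networks of polynomial size can approximate the solution whenever they represent the data is equivalent to $\PSPACE\subseteq\Ppoly$. If this inclusion fails, small networks for the data are not enough, even for the perturbation \eqref{eq:small} of Poisson's equation. Positive results for such equations must then use further structure. For linear equations, the same memory cells show that polylogarithmic depth and polynomial size together would parallelize all circuits of polynomial size. The cells need $\theta^2d$ to be large, while $\theta^2d<1$ is essentially the Cordes condition. It would be interesting to know whether networks of polynomial size exist on that side of the threshold, and whether the lower bound persists for $f=0$.

\end{document}
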